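# ExAFL: Extrapolated Anchors for Optimal Downlink Compression in Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a client may take part only once, so it must obtain the model from scratch. DoCoFL lets it fetch a stale anchor in advance and a compressed correction at its participation round. The existing guarantee for this scheme requires exact anchors, and its deterministic term grows linearly with their age. We propose ExAFL, in which a client refines a *forecast* of the model at geometrically shrinking lead times. With only constant-accuracy messages, ExAFL attains the non-convex rate of uncompressed training. More generally, suppose a client receives $R_j$ bits per coordinate during its last $j$ rounds. We show that, in high dimension, the price of this restriction over $T$ rounds is a factor of order $\max_{0\le j<T}(j+1)2^{-R_j}$ on the deterministic term. ExAFL achieves this for every download schedule, and no randomized protocol with stateless, single-query clients does better. The two bounds match without logarithmic factors.

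## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients, coordinated by a parameter server (PS) (McMahan et al., 2017). In the cross-device setting, a selected client usually holds no recent copy of the model. It must download weights rather than an update, and weights do not shrink as training converges.

Dorfman et al. (2023) addressed this problem with DoCoFL. A client first downloads an *anchor*, a model at most $\tau$ rounds old ($\tau=K\mathcal V$ in their notation). At its participation round it downloads a *correction*, compressed with normalized mean squared error (NMSE) $\omega^2$. With exact anchors and an uncompressed uplink, their main result (Theorem 3.4) bounds the average squared gradient norm by

$$
\mathcal O\left(\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{(M^2\beta^2\omega^2\tau\tilde\sigma^2)^{1/3}}{T^{2/3}S^{1/3}}+\frac{\gamma M\beta(\omega\tau+1)}{T}\right).\tag{1}
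$$

Here $T$ counts rounds, $S$ counts clients per round, $M$ is the initial gap and $\beta$ is the smoothness. The quantities $\tilde\sigma$ and $\gamma$ describe noise and heterogeneity.

This result leaves two issues. First, it does not cover compressed anchors, so it certifies no saving in total bandwidth. Its authors leave such a guarantee to future work. Second, a longer download window makes the bound worse, although long windows are what weak devices need.

We resolve both issues and determine what a bit is worth as a function of when it arrives.

**Contributions.**

- We introduce ExAFL and prove its convergence with compression in both directions (Theorem 3.5). With constant-NMSE messages, its rate is $\mathcal O\big(\sqrt{M\beta\tilde\sigma^2/TS}+\gamma M\beta/T\big)$. No exact anchor is sent, and the window length does not appear.
- We sharpen (1) for DoCoFL itself and extend it to lossy anchors (Theorem 3.8).
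- We implement ExAFL within an arbitrary schedule of bit budgets, counting every transmitted bit (Theorem 4.1).
- We prove that its dependence on the schedule is optimal up to a universal constant (Theorem 5.1). In the noiseless case, one bit per coordinate for each doubling of the lead time is necessary and sufficient for the uncompressed rate.

## 2 Background and Related Work

We review earlier work according to what clients remember and how staleness is handled.

### 2.1 Persistent vs. Stateless Clients

**Persistent clients.** MCM (Philippenko & Dieuleveut, 2021) and EF21-P (Gruntkowska et al., 2023) keep an exact model at the PS and compress its difference from a copy stored by the clients. We use this residual step too, but our clients start without an up-to-date copy.

**Stateless clients.** Direct compression of iterates generally converges only to a neighborhood of a solution (Chraibi et al., 2019). DoCoFL is the closest work to ours, and we adopt its early notification of clients. FedFetch (Yan et al., 2025) prefetches a full model followed by several accumulated updates, and is evaluated empirically. For clients that miss broadcasts, Hu et al. (2026) code the model at three timescales. Their analysis assumes strong convexity and periodic exact broadcasts.

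### 2.2 Staleness vs. Precision

**Algorithms.** For SGD, a delay affects only the deterministic term of the rate (Stich & Karimireddy, 2020). We use the same separation of drift from noise.

Repeated coding of a residual is known as successive refinement (Equitz & Cover, 1991), and Huang et al. (2022) use it in optimization. Linear prediction of weights has served both compression (Yue et al., 2022; Song et al., 2022) and delay compensation (Kosson et al., 2021). We apply prediction at all dyadic scales together. Our analysis of it rests on a discrete form of the classical $L^2$ bound for the Marcinkiewicz square function (see Stein, 1958).

**Lower bounds.** Chains of hidden random directions come from Carmon et al. (2020), and masking a link with a Bernoulli variable comes from Arjevani et al. (2023). Gruntkowska et al. (2024) and Tyurin (2025) prove downlink lower bounds for zero-respecting methods that use random sparsifiers. Their workers may have memory. Our clients are stateless, but our messages are arbitrary bit strings sent on an arbitrary schedule.

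### 2.3 The Overall Picture

All upper bounds below share the statistical term $\sqrt{M\beta\tilde\sigma^2/TS}$. Table 1 compares what remains. For $\omega\le1$, the middle term of (1) is dominated by the other two, by the AM–GM inequality.

**Table 1.** Coefficient of $M\beta/T$, up to constants, for $\omega,\omega_w\le1$ and $w_0=0$. Here $\omega_w^2$ is the anchor NMSE and $\Lambda_b=\max_{0\le j<T}(j+1)2^{-R_j}$.

| Result | Downlink | Coefficient |
|---|---|---|
| DoCoFL, Eq. (1) | exact anchor | $\gamma(1+\omega\tau)$ |
| DoCoFL, Theorem 3.8 | lossy anchor | $\gamma+\omega\tau+\omega\omega_wT$ |
| ExAFL, Corollary 3.6 | constant-NMSE stages | $\gamma$ |
| ExAFL, Theorem 4.1 | any schedule | $\gamma+\Lambda_b$ |
| Lower bound, Theorem 5.1 | any schedule | $\Lambda_b$ |

## 3 ExAFL

After stating our goals and assumptions, we describe the method (§3.1), the sampling of clients (§3.2) and the guarantees (§3.3).

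**Design Goals.** We want to (1) let clients download early without slowing optimization, and (2) avoid sending any exact model.

**Preliminaries.** We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$ in $T\ge2$ rounds. Each $f_i$ is $\beta$-smooth, and $f(w_0)-\inf f\le M$. The initial point $w_0$ is public; for example, it is generated from a shared seed. A compressor $\mathcal C$ has NMSE at most $\omega^2$ if $\mathbb E\|\mathcal C(x)-x\|^2\le\omega^2\|x\|^2$ for all $x$. Every oracle call and compressor call uses fresh randomness.

**Assumption 3.1.** The oracle of client $i$ satisfies $\mathbb E g^i(w)=\nabla f_i(w)$ and $\mathbb E\|g^i(w)-\nabla f_i(w)\|^2\le\sigma^2$.

**Assumption 3.2.** For some $G\ge0$ and $B\ge1$, every $w$ satisfies $\frac1N\sum_i\|\nabla f_i(w)\|^2\le G^2+B^2\|\nabla f(w)\|^2$.

**Assumption 3.3.** The uplink compressor $\mathcal C_g$ is unbiased and has NMSE at most $\omega_g^2$.

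Set

$$
\kappa=\omega_g^2+1-\frac SN,\qquad \tilde\sigma^2=(1+\omega_g^2)\sigma^2+4\kappa G^2,\qquad \gamma=1+\frac{\kappa B^2}{S}.
$$

For $\omega_g=0$, these are the quantities in (1).

**Definition 3.4.** A compressor $\mathcal Q$ is *$p$-calibrated*, for $p\in[0,1]$, if every $x$ satisfies

$$
\mathbb E\mathcal Q(x)=(1-p)x,\qquad \mathbb E\|\mathcal Q(x)\|^2\le(1-p)\|x\|^2 .
$$

The identity has $p=0$, and sending nothing has $p=1$. If $\mathcal C$ is any unbiased compressor with NMSE at most $\omega^2$, the standard rescaling $\mathcal C/(1+\omega^2)$ is calibrated with $p=\omega^2/(1+\omega^2)$.

### 3.1 Overview

Let $L=\lceil\log_2T\rceil$ and $\lambda_\ell=2^\ell-1$, and put $w_s=w_0$ for $s<0$. The *extrapolated anchor* for round $t$ at stage $\ell$ is

$$
z_{t,\ell}=\underbrace{w_{t-\lambda_\ell}}_{\text{anchor}}+\underbrace{w_{t-\lambda_\ell}-w_{t-2\lambda_\ell}}_{\text{predicted movement}} .
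$$

The PS can compute it $\lambda_\ell$ rounds before round $t$. Note that $z_{t,0}=w_t$ and $z_{t,L}=w_0$ for $0\le t<T$.

**Parameter Server.** For the clients $\mathcal S_t$ of round $t$, the PS maintains the estimates

$$
y_{t,L}=w_0,\qquad y_{t,\ell}=y_{t,\ell+1}+\mathcal Q_\ell(z_{t,\ell}-y_{t,\ell+1}),\quad \ell=L-1,\dots,0.\tag{2}
$$

It encodes stage $\ell$ in round $t-\lambda_\ell$ and sends the same message to all of $\mathcal S_t$. If $t-\lambda_\ell\le0$, the residual is zero and the stage is skipped. In round $t$, the PS updates

$$
w_{t+1}=w_t-\eta\hat g_t,\qquad \hat g_t=\frac1S\sum_{i\in\mathcal S_t}\mathcal C_g\big(g^i(\hat w_t^i)\big).\tag{3}
$$

**Client.** A client in $\mathcal S_t$ downloads stage $\ell\ge1$ during rounds $t-2^\ell+1,\dots,t-2^{\ell-1}$, and stage $0$ in round $t$. These intervals are disjoint. It adds the decoded messages to $w_0$ to obtain $\hat w_t^i=y_{t,0}$, and uploads one compressed stochastic gradient.

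The client stores one vector. The PS performs at most $L$ encodings per round and stores a number of vectors proportional to the longest lead time in use.

### 3.2 Client Participation Process

The cohorts $\mathcal S_t$ are independent, uniformly random $S$-subsets of $[N]$, drawn in advance. Dorfman et al. (2023) state the marginal condition $\mathbb P(i\in\mathcal S_t)=S/N$. A variance of order $1/S$ also needs a condition on the joint law, which we make explicit here. Downloads prepared for round $t$ do not affect $w_0,\dots,w_t$, so early notification introduces no bias.

### 3.3 Theoretical Guarantee

Write

$$
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2,\qquad
\eta(A)=\min\left\{\frac1{2\beta A},\ \frac1{16\beta\gamma},\ \sqrt{\frac{MS}{\beta\tilde\sigma^2T}}\right\},
$$

with the convention $1/0=\infty$. Full proofs for this section are in Appendix A.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold and $\mathcal Q_\ell$ is $p_\ell$-calibrated. Let*

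$$
P_\ell=\prod_{k<\ell}p_k,\qquad \Lambda=\max_{0\le\ell\le L}2^\ell\sqrt{P_\ell}.
$$

*Then ExAFL with $\eta=\eta(16\Lambda)$ satisfies*

$$
\mathcal G_T\le8\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{64\gamma M\beta}{T}+\frac{128\Lambda M\beta}{T}.
$$

The first two terms are those of SGD with an exact downlink. The third contains the entire cost of staleness and downlink compression. It is not multiplied by $\gamma$, and it depends on a maximum over stages rather than a sum.

**Corollary 3.6.** *If every stage uses a rescaled unbiased compressor with NMSE at most $1/3$, then $p_\ell\le1/4$ and $\Lambda=1$. Hence*

$$
\mathcal G_T=\mathcal O\left(\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{\gamma M\beta}{T}\right).
$$

**Corollary 3.7.** *Suppose clients are notified only $\tau=2^k-1$ rounds ahead, where $1\le k<L$. Leave the stages above $k$ empty, and take $p_k\le4^{k-L}$ and $p_1,\dots,p_{k-1}\le1/4$. Then $\Lambda\le2$, so the same rate holds for every such $\tau$. This is true even if nothing is downloaded in the participation round.*

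Thus $\mathcal O(\log\tau)$ coarse messages within the window remove $\tau$ from (1). Our analysis also applies to the original algorithm, with possibly biased compressors.

**Theorem 3.8.** *Suppose Assumptions 3.1–3.3 hold. Consider DoCoFL, that is, update (3) with*

$$
\hat w_t^i=y_t^i+\mathcal C_c(w_t-y_t^i),\qquad y_t^i=\mathcal C_w(w_{t-\tau_t^i}),
$$

*and prescribed ages $0\le\tau_t^i\le\min\{t,\tau\}$. Let $\mathcal C_c$ and $\mathcal C_w$ have NMSE at most $\omega^2\le1$ and $\omega_w^2\le1$. For $\eta=\eta(4\omega\tau+6\omega\omega_wT)$,*

$$
\mathcal G_T\le8\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{M\beta(64\gamma+32\omega\tau)}{T}+48\,\omega\omega_wM\beta+24\,\omega^2\omega_w^2\beta^2\|w_0\|^2 .
$$

A compressor with NMSE above one can be replaced by the zero map, so the restriction on $\omega$ and $\omega_w$ loses nothing. Anchor error enters only through the product $\omega\omega_w$. Taking $\omega\omega_w\le1/T$ makes the last two terms $\mathcal O(1/T)$.

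*Proof Sketch of Theorem 3.5.* In mean square, a calibrated stage is at least as good as one that delivers its target exactly with probability $1-p_\ell$ and is lost otherwise. The client's error is therefore at most $\sum_\ell P_\ell\|w_t-z_{t,\ell}\|^2$, where $P_\ell\le\Lambda^24^{-\ell}$.

Without extrapolation, all $L$ stages could contribute equally to this sum, even on a straight trajectory. With extrapolation, $w_t-z_{t,\ell}$ is a second difference. After normalization by $2^\ell$, it responds mainly to frequencies near $2^{-\ell}$, and Parseval's identity bounds all stages together with no factor $L$. The descent inequality then absorbs the error when $\eta\lesssim1/(\beta\Lambda)$. ∎

## 4 Anchor Compression

We now pass from NMSE to bits. A *download schedule* is a sequence $b=(b_0,b_1,\dots)$ in which each $db_j$ is a nonnegative integer. A client participating in round $t$ may receive $db_j$ bits in round $t-j$. Define

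$$
R_j=b_0+\dots+b_{j-1},\qquad R_0=0,\qquad \Lambda_b=\max_{0\le j<T}\,(j+1)\,2^{-R_j}.
$$

Each stage uses the bits available during its download interval. Losing a constant factor in NMSE at every stage would compound over $L$ stages, so we need nearly optimal quantizers. We use random spherical codes (Sakrison, 1968; see Albasyoni et al., 2020, for gradient compression), together with a short header for the norm.

**Theorem 4.1.** *There is a universal constant $C$ such that the following holds under Assumptions 3.1–3.3 whenever $d\ge CL^2$. For every schedule $b$, ExAFL can be implemented with shared randomness so that it never exceeds the schedule and its output satisfies*

$$
\mathbb E\|\nabla f(w_{\rm out})\|^2\le8\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{M\beta(64\gamma+518\Lambda_b)}{T}.
$$

The proof is in Appendix B. These codes take exponential time to encode, and their role is to establish the exact dependence on the schedule. Theorem 3.5 applies equally to efficient unbiased quantizers.

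## 5 Optimality

A *$b$-protocol* is any procedure of the following form.

- All parties know the problem parameters and share a random seed, which includes the cohorts.
- In round $s$, the PS sends $db_{t-s}$ bits to each client of $\mathcal S_t$, for every $t\ge s$. These strings may differ across clients. They are arbitrary measurable functions of the seed and the gradients received before round $s$.
- In round $t$, each client of $\mathcal S_t$ chooses a point using the seed and the strings sent for this participation. It calls its oracle once and uploads the exact answer.
- After $T$ rounds, the PS outputs any point $w_{\rm out}$ computed from what it has seen.

Let $\mathcal E(b)$ be the infimum over $b$-protocols of the worst-case value of $\mathbb E\|\nabla f(w_{\rm out})\|^2$ over the problems of §3.

**Theorem 5.1.** *There are a universal constant $c>0$ and a polynomial $d_0$ such that, for all $d\ge d_0(TS)$ and every schedule $b$,*

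$$
\mathcal E(b)\ge c\,\min\left\{M\beta,\ \sqrt{\frac{M\beta\sigma^2}{TS}}+\frac{M\beta\Lambda_b}{T}\right\}.
$$

*The bound holds even when all clients have the same loss.*

The statistical term is that of Arjevani et al. (2023). The new part is $\Lambda_b$. Combining Theorems 4.1 and 5.1 with the bound $\|\nabla f(w_0)\|^2\le2M\beta$ gives the minimax rate.

**Corollary 5.2.** *If $G\le\sigma$, $B^2\le S$ and $d\ge\max\{CL^2,d_0(TS)\}$, then every schedule satisfies*

$$
\mathcal E(b)=\Theta\left(\min\left\{M\beta,\ \sqrt{\frac{M\beta\sigma^2}{TS}}+\frac{M\beta}{T}\max_{0\le j<T}(j+1)2^{-R_j}\right\}\right),
$$

*with universal constants.*

Three schedules illustrate the formula. In the first two, $1\le\tau\le T-2$.

- **One anchor and one correction.** Let $b_0=b_c$ and $b_\tau=b_w$, with all other budgets zero. Then $\Lambda_b=\max\{1,(\tau+1)2^{-b_c},T2^{-b_c-b_w}\}$. With $\omega=2^{-b_c}$ and $\omega_w=2^{-b_w}$, these are the terms $\omega\tau$ and $\omega\omega_wT$ of Theorem 3.8. Neither can be improved within this two-message format.
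- **The same bits, spread over the window.** Let $b_0=b_c$ and $b_1=\dots=b_\tau=b_w/\tau$, with $b_w\ge1$. This is the traffic of a client that downloads an anchor at a steady speed. Now $\Lambda_b=\Theta(1+2^{-b_c}\tau/b_w+T2^{-b_c-b_w})$. ExAFL thus divides the staleness term by $b_w$ with no additional traffic.
- **One bit per stage.** Giving each stage one bit per coordinate yields $\Lambda_b=1$, with $\lceil\log_2T\rceil$ bits per coordinate in total. Conversely, $\Lambda_b=\mathcal O(1)$ forces $R_j\ge\log_2(j+1)-\mathcal O(1)$ for every $j<T$.

*Proof Sketch of Theorem 5.1.* We build a function whose descent path has $n$ orthogonal segments of length $m$. The direction of a segment is revealed only by a query that locates the preceding segment to angular accuracy $\mathcal O(1/m)$. For $m=8\cdot2^{R_j}$, the bits sent in $j$ rounds cannot specify a new direction this accurately. Each segment therefore takes $j+1$ rounds while using only $\mathcal O(m)$ of the initial gap. Appendix C gives the details. ∎

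## 6 Conclusion

Refining extrapolated anchors gives stateless clients the convergence rate of an exact downlink, using only compressed messages. For any download schedule, the unavoidable cost is captured by the single number $\Lambda_b$, and ExAFL attains it. Our results are theoretical, and Appendix D lists what they leave open.

## References

- Albasyoni, Safaryan, Condat, Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Chraibi, Khaled, Kovalev, Richtárik, Salim, Takáč. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
- Dorfman, Vargaftik, Ben-Itzhak, Levy. DoCoFL: Downlink compression for cross-device federated learning. *ICML*, 2023.
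- Equitz, Cover. Successive refinement of information. *IEEE Trans. Inf. Theory*, 1991.
- Gruntkowska, Tyurin, Richtárik. EF21-P and friends. *ICML*, 2023.
- Gruntkowska, Tyurin, Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412, 2024.
- Hu, Chen, Larsson. Mixed-timescale differential coding for downlink model broadcast in wireless federated learning. arXiv:2607.13119, 2026.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- Kosson, Chiley, Venigalla, Hestness, Köster. Pipelined backpropagation at scale. *MLSys*, 2021.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Philippenko, Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. *NeurIPS*, 2021.
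- Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inf. Theory*, 1968.
- Song et al. ResFed: Communication efficient federated learning by transmitting deep compressed residuals. arXiv:2212.05602, 2022.
- Stein. On the functions of Littlewood–Paley, Lusin, and Marcinkiewicz. *Trans. AMS*, 1958.
- Stich, Karimireddy. The error-feedback framework. *JMLR*, 2020.
- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- Yan, Liu, He, Lécuyer, Beschastnikh. FedFetch: Faster federated learning with adaptive downstream prefetching. *INFOCOM*, 2025.
- Yue, Jin, Wong, Dai. Communication-efficient federated learning via predictive coding. *IEEE J. Sel. Topics Signal Process.*, 2022.

## A Proofs of Theorems 3.5 and 3.8

Both methods use update (3). Following Dorfman et al. (2023), for $i\notin\mathcal S_t$ we let $\hat w_t^i$ be the estimate that client $i$ would have formed had it been selected.

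Let $\mathcal F_t$ be generated by the cohorts, oracle calls and uplink randomness of rounds before $t$, together with the downlink randomness behind the estimates for rounds up to $t$. Then $\mathcal S_t$ is independent of $\mathcal F_t$. Define

$$
\bar g_t=\mathbb E[\hat g_t\mid\mathcal F_t]=\frac1N\sum_i\nabla f_i(\hat w_t^i),\qquad \xi_t=\hat g_t-\bar g_t,\qquad e_t=\frac1N\sum_i\|\hat w_t^i-w_t\|^2 .
$$

The $\xi_t$ are martingale differences, so they are orthogonal in $L^2$. Let $\mathsf H$, $\mathsf V$ and $\mathsf D$ be the averages over $0\le t<T$ of $\mathbb E\|\bar g_t\|^2$, $\mathbb E\|\xi_t\|^2$ and $\mathbb Ee_t$. All are finite, by induction on $t$. By Lemma A.1 below, it suffices to establish an inequality of the form

$$
\mathsf D\le\eta^2(A^2\mathsf H+A\mathsf V)+\nu .\tag{4}
$$

### A.1 Proof of Theorem 3.5

For use in Appendix B, we allow a *slack* $\epsilon^2$ in Definition 3.4, meaning that $\mathbb E\|\mathcal Q_\ell(x)\|^2\le(1-p_\ell)\|x\|^2+\epsilon^2$. The theorem is the case $\epsilon=0$.

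For a sequence $a_0,\dots,a_{T-1}$, extended by zero to all integers, put

$$
(\Delta_\ell a)_t=\sum_{k=1}^{\lambda_\ell}(a_{t-k}-a_{t-\lambda_\ell-k}).
$$

By (3), $w_t-z_{t,\ell}=-\eta(\Delta_\ell\hat g)_t$. Apply Lemma A.2 repeatedly with $v=w_t$. Since $z_{t,0}=w_t$ and $y_{t,L}=z_{t,L}$,

$$
\mathbb Ee_t\le\sum_{\ell=1}^LP_\ell\,\mathbb E\|w_t-z_{t,\ell}\|^2+L\epsilon^2
\le2\eta^2\sum_{\ell=1}^LP_\ell\,\mathbb E\Big[\|(\Delta_\ell\bar g)_t\|^2+\|(\Delta_\ell\xi)_t\|^2\Big]+L\epsilon^2 .
$$

**Bounding the drift.** Since $P_\ell\le\Lambda^24^{-\ell}$, Lemma A.3, applied to each realization, gives

$$
\frac1T\sum_t\sum_\ell P_\ell\,\mathbb E\|(\Delta_\ell\bar g)_t\|^2\le11\Lambda^2\mathsf H .
$$

**Bounding the noise.** Each $(\Delta_\ell\xi)_t$ is a signed sum of $2\lambda_\ell$ distinct terms. By orthogonality, $\frac1T\sum_t\mathbb E\|(\Delta_\ell\xi)_t\|^2\le2^{\ell+1}\mathsf V$. Splitting the following sum at $2^\ell=\Lambda$ gives

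$$
\sum_{\ell=1}^L2^\ell P_\ell\le\sum_{\ell\ge1}\min\{2^\ell,\Lambda^22^{-\ell}\}\le4\Lambda .
$$

Together, these bounds yield $\mathsf D\le\eta^2(22\Lambda^2\mathsf H+16\Lambda\mathsf V)+L\epsilon^2$. Hence (4) holds with $A=16\Lambda$ and $\nu=L\epsilon^2$, and Lemma A.1 finishes the proof. ∎

### A.2 Proof of Theorem 3.8

Write $s=t-\tau_t^i$. The two NMSE bounds give

$$
\mathbb E\|\hat w_t^i-w_t\|^2\le\omega^2\,\mathbb E\|w_t-y_t^i\|^2\le2\omega^2\,\mathbb E\|w_t-w_s\|^2+2\omega^2\omega_w^2\,\mathbb E\|w_s\|^2 .
$$

By Cauchy–Schwarz for the drift and orthogonality for the noise,

$$
\mathbb E\|w_t-w_s\|^2\le2\eta^2\sum_{k=t-\tau}^{t-1}\big(\tau\,\mathbb E\|\bar g_k\|^2+\mathbb E\|\xi_k\|^2\big),
$$

$$
\mathbb E\|w_s\|^2\le3\|w_0\|^2+3\eta^2(T^2\mathsf H+T\mathsf V).
$$

Averaging over $i$ and $t$,

$$
\mathsf D\le4\omega^2\eta^2(\tau^2\mathsf H+\tau\mathsf V)+6\omega^2\omega_w^2\eta^2(T^2\mathsf H+T\mathsf V)+6\omega^2\omega_w^2\|w_0\|^2 .
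$$

As $\omega,\omega_w\le1$, this implies (4) with $A=4\omega\tau+6\omega\omega_wT$ and $\nu=6\omega^2\omega_w^2\|w_0\|^2$. Apply Lemma A.1. ∎

### A.3 Technical Lemmata

The first lemma turns a bound on the clients' estimation error into a convergence rate.

**Lemma A.1.** *Let $\mathsf X=\mathcal G_T+\beta^2\mathsf D$. Then*

$$
\mathsf H\le2\mathsf X,\qquad \mathsf V\le\tilde\sigma^2/S+4\gamma\mathsf X.\tag{5}
$$

*If (4) holds and $\eta=\eta(A)$, then*

$$
\mathsf X\le\frac{4M}{\eta T}+\frac{4\beta\eta\tilde\sigma^2}{S}+4\beta^2\nu
\le8\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{M\beta(64\gamma+8A)}{T}+4\beta^2\nu .\tag{6}
$$

*Proof.* Write $\nabla_t=\nabla f(w_t)$. Smoothness and Jensen's inequality give $\|\bar g_t-\nabla_t\|^2\le\beta^2e_t$. Hence $\mathsf H\le2\mathsf X$.

Condition on $\mathcal F_t$, and let $a_i=\nabla f_i(\hat w_t^i)$ and $\alpha=\frac1N\sum_i\|a_i\|^2$. Given the cohort, the uploads are independent. Their means are $a_i$ and their variances are at most $(1+\omega_g^2)\sigma^2+\omega_g^2\|a_i\|^2$. Sampling without replacement adds variance at most $\frac{N-S}{S(N-1)}\alpha\le\frac2S(1-\frac SN)\alpha$, and none if $N=1$. Thus

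$$
\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\frac{(1+\omega_g^2)\sigma^2+2\kappa\alpha}{S}.
$$

Assumption 3.2 gives $\alpha\le2G^2+2B^2\|\nabla_t\|^2+2\beta^2e_t$. Since $B\ge1$, this proves (5).

Next, smoothness gives

$$
\mathbb Ef(w_{t+1})\le\mathbb E\Big[f(w_t)-\eta\langle\nabla_t,\bar g_t\rangle+\tfrac{\beta\eta^2}2\big(\|\bar g_t\|^2+\|\xi_t\|^2\big)\Big].
$$

Substitute $2\langle\nabla_t,\bar g_t\rangle=\|\nabla_t\|^2+\|\bar g_t\|^2-\|\nabla_t-\bar g_t\|^2$, sum over $t$, and use $\beta\eta\le\frac12$:

$$
\mathcal G_T+\tfrac12\mathsf H\le\frac{2M}{\eta T}+\beta^2\mathsf D+\beta\eta\mathsf V .
$$

Since $\beta\eta A\le\frac12$, (4) gives $2\beta^2\mathsf D\le\frac12\mathsf H+\beta\eta\mathsf V+2\beta^2\nu$. Adding the two inequalities,

$$
\mathsf X\le\frac{2M}{\eta T}+2\beta\eta\mathsf V+2\beta^2\nu .
$$

Insert (5) and use $8\gamma\beta\eta\le\frac12$ to obtain the first inequality of (6). For the second, bound $1/\eta$ by the sum of the reciprocals of the three entries of $\eta(A)$, and bound $\eta$ by the third entry. ∎

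The next lemma describes the effect of one stage.

**Lemma A.2.** *Let $\mathbb E_w$ denote expectation given $w_0,\dots,w_t$, and let $v$ be a function of these iterates. Then*

$$
\mathbb E_w\|y_{t,\ell}-v\|^2\le p_\ell\,\mathbb E_w\|y_{t,\ell+1}-v\|^2+(1-p_\ell)\|z_{t,\ell}-v\|^2+\epsilon^2 .
$$

*Proof.* The compressor randomness used in (2) for round $t$ is independent of $w_0,\dots,w_t$. Condition also on $y=y_{t,\ell+1}$, and write $z=z_{t,\ell}$. The expectation of $\|y-v+\mathcal Q_\ell(z-y)\|^2$ is at most

$$
\|y-v\|^2+(1-p_\ell)\big(2\langle y-v,z-y\rangle+\|z-y\|^2\big)+\epsilon^2 .
$$

The expression in the large parentheses equals $\|z-v\|^2-\|y-v\|^2$. ∎

The last lemma controls all scales at once.

**Lemma A.3.** *Every finitely supported sequence $(a_t)$ in $\mathbb R^d$ satisfies*

$$
\sum_{\ell\ge1}4^{-\ell}\sum_{t\in\mathbb Z}\|(\Delta_\ell a)_t\|^2\le11\sum_t\|a_t\|^2 .
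$$

*Proof.* The operator $\Delta_\ell$ is a convolution with Fourier multiplier

$$
m_\ell(\theta)=(1-e^{-\mathrm i\lambda_\ell\theta})\sum_{k=1}^{\lambda_\ell}e^{-\mathrm ik\theta}.
$$

For $s=|\sin(\theta/2)|>0$, we have $|m_\ell(\theta)|=2\sin^2(\lambda_\ell\theta/2)/s$. Since $|\sin(\lambda_\ell\theta/2)|\le\min\{1,2^\ell s\}$,

$$
\sum_{\ell\ge1}4^{-\ell}|m_\ell(\theta)|^2\le4\sum_{\ell\ge1}\min\{4^\ell s^2,(4^\ell s^2)^{-1}\}\le4\left(\tfrac43+\tfrac43\right)<11 .
$$

Apply Parseval's identity in each coordinate. ∎

## B Proof of Theorem 4.1

**The code.** Set $\nu=M/(\beta T)$, $\epsilon^2=\nu/L$ and $h=\lceil\log_2(6LT^2)\rceil$.

For each message, draw $2^k$ independent uniform unit vectors from the shared seed. Given $x\ne0$, let $u$ be the one maximizing $\langle u,x\rangle$. The number $\mu=\mathbb E\langle u,x/\|x\|\rangle\in[0,1]$ does not depend on $x$. By rotational symmetry, $\mathbb Eu=\mu x/\|x\|$.

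Independently, round $\|x\|$ without bias to one of the two nearest multiples of $\epsilon$, and call the result $r$. Put $\mathcal Q(x)=\mu ru$ and $\mathcal Q(0)=0$. Then

$$
\mathbb E\mathcal Q(x)=\mu^2x,\qquad \mathbb E\|\mathcal Q(x)\|^2\le\mu^2\|x\|^2+\epsilon^2 .
$$

Thus $\mathcal Q$ is calibrated with $p=1-\mu^2$ and slack $\epsilon^2$. Its message fits in $k+h$ bits unless $\|x\|>(2^h-1)\epsilon$, an event we call *overflow*.

We claim that

$$
p\le(\pi d^22^{-k})^{2/d}+4e^{-d}.\tag{7}
$$

Let $s=(\pi d^22^{-k})^{1/d}$. The claim is trivial if $s\ge1$. Otherwise, let $\alpha=\arcsin s$. By Lemma B.1 below, each codeword lies within angle $\alpha$ of $x$ with probability at least $s^d/(\pi d)=d2^{-k}$. The probability that none does is at most $e^{-d}$. Hence $\mu\ge\cos\alpha-2e^{-d}$, so $\cos^2\alpha-\mu^2\le4e^{-d}$, which is (7).

**Allocating the bits.** The stage budgets are $c_0=b_0$ and $c_\ell=\sum_{j=2^{\ell-1}}^{2^\ell-1}b_j$ for $\ell\ge1$. Let $c_\ell'=\min\{c_\ell,L\}$. Stage $\ell$ uses $k=dc_\ell'-h$ if this is positive, and sends nothing otherwise. In both cases,

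$$
p_\ell\le4^{-c_\ell'}\Big[(\pi d^22^h)^{2/d}+4^{L+1}e^{-d}\Big]\le4^{-c_\ell'+1/L}.
$$

For the last inequality, note that $h=\mathcal O(L)$. When $d\ge CL^2$ with $C$ large enough, the first term in the bracket is at most $2^{1/L}$, and the second is at most $\frac1{2L}\le4^{1/L}-2^{1/L}$.

For $1\le\ell\le L$, let $j=2^{\ell-1}<T$. Then $c_0+\dots+c_{\ell-1}=R_j$, so $P_\ell\le4\cdot4^{-\min\{R_j,L\}}$. It follows that $2^\ell\sqrt{P_\ell}\le\max\{4j2^{-R_j},2\}$, and therefore $\Lambda\le4\Lambda_b$.

Consider first the ideal run, in which $r$ is delivered even on overflow. With $\eta=\eta(16\Lambda)$, Appendix A.1 and (6) give

$$
\mathcal G_T\le8\sqrt{\frac{M\beta\tilde\sigma^2}{TS}}+\frac{M\beta(64\gamma+512\Lambda_b+4)}{T}.\tag{8}
$$

**Bounding the overflow probability.** The step size satisfies $\eta^2\tilde\sigma^2/S\le\nu$ and $\gamma\beta\eta\le1/16$. So (6) gives $\mathsf X\le9M/(\eta T)$, and (5) gives

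$$
\eta^2(\mathsf H+\mathsf V)\le\nu+6\gamma\eta^2\mathsf X\le5\nu .
$$

Any two targets for round $t$ satisfy $\|z_{t,\ell'}-z_{t,\ell}\|\le2\eta\sum_{s<T}\|\hat g_s\|$. Applying Lemma A.2 to the stages above $\ell$, with $v=z_{t,\ell}$, yields

$$
\mathbb E\|z_{t,\ell}-y_{t,\ell+1}\|^2\le4\eta^2T^2(\mathsf H+\mathsf V)+\nu\le21T^2L\epsilon^2 .
$$

There are at most $LT$ messages, and $2^h-1\ge5LT^2$. By Markov's inequality and a union bound, the ideal run overflows with probability at most $1/T$.

The actual protocol follows the ideal run until an overflow occurs. In that case the PS outputs $w_0$. Otherwise, it outputs a uniformly random iterate among $w_0,\dots,w_{T-1}$. Since $\|\nabla f(w_0)\|^2\le2M\beta$, this adds at most $2M\beta/T$ to (8). ∎

We used the following standard estimate for spherical caps.

**Lemma B.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^{d'}$, with $d'\ge2$. For $x\neq0$ and $0\le\alpha\le\pi/2$,*

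$$
\frac{\sin^{d'-1}\alpha}{\pi d'}\le\mathbb P\big(\angle(u,x)\le\alpha\big)\le\sin^{d'-1}\alpha .
$$

*Proof.* The probability is $\int_0^\alpha\sin^{d'-2}\theta\,d\theta\big/\int_0^\pi\sin^{d'-2}\theta\,d\theta$. For the lower bound, insert a factor $\cos\theta$ in the numerator and bound the denominator by $\pi$. For the upper bound, substitute $\sin\theta=\sin\alpha\sin\varphi$ in the numerator, and note that $d\theta\le\sin\alpha\,d\varphi$. ∎

## C Proof of Theorem 5.1

### C.1 The Hard Function

Fix an integer $n\ge1$ and a real number $m\ge8$. Set $D=2m\sqrt n$ and $\delta=1/(16mn)$. We use three scalar functions.

- $\chi(s)$ equals $1$ for $s\le\frac12$, equals $\frac12(1+\cos(s-\frac12))$ on $[\frac12,\frac12+\pi]$, and vanishes afterwards.
- $\phi(s)$ equals $\frac12(1+\sin s)$ on $[-\frac\pi2,\frac{3\pi}2]$ and vanishes elsewhere.
- $\psi(s)$ vanishes for $s\le\delta$, and $\psi'(s)=(s-\delta)_++\min\{(s-\delta)_+,1\}-(s-m)_+$.

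Both $\chi$ and $\phi$ take values in $[0,1]$. Their derivatives are $\frac12$-Lipschitz and bounded by $\frac12$ in absolute value. The derivative $\psi'$ is $2$-Lipschitz and takes values in $[0,m+1]$.

Let $u_1,\dots,u_n\in\mathbb R^d$ be orthonormal, and write $x_i=\langle x,u_i\rangle$. Let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. For $0\le k\le n$, define

$$
\rho_k(x)=\|x\|^2-\sum_{i\le k}(x_i-\delta)_+^2,\qquad r_{k,i}(x)=\rho_k(x)+\sum_{l<i}(m-x_l)_+^2,
$$

$$
\Psi_k(x)=\sum_{i\le k}\psi(x_i),\qquad \Gamma_k(x)=\sum_{i\le k}\chi(r_{k,i}(x))\,\phi(x_i),\qquad \zeta(x)=\chi\!\left(\frac{\|x\|^2}{2D^2}\right),
$$

$$
F_{k,\theta}(x)=\tfrac12\|x\|^2-\zeta(x)\big(\Psi_k(x)+\theta\,\Gamma_k(x)\big),\qquad F=F_{n,1}.
$$

The function $F_{k,\theta}$ depends on the frame only through $u_1,\dots,u_k$. Also, $\rho_k(x)\ge\|\Pi_kx\|^2$. The cutoff $\zeta$ equals one for $\|x\|\le D$, and it vanishes near every $x$ with $\|x\|\ge3D$.

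Call $x$ *$k$-blind* if $\|x\|\ge3D$, or if $x_i<\delta$ for all $i>k$. Say that $x$ *hits* $u_k$ if $x_k\ge m-2$ and $\|\Pi_kx\|\le2$. The following lemma is proved in §C.3.

**Lemma C.1.** *For a universal constant $\beta_0\ge1$:*

1. *$F$ is $\beta_0$-smooth, and $\|\nabla(\zeta\Gamma_n)\|\le5$.*
2. *$F(0)-\inf F\le2mn$.*
3. *If $\|x\|\ge D$ or $x_n<m$, then $\|\nabla F(x)\|\ge\frac14$.*
4. *If $x$ is $k$-blind, then $\nabla F_{n,0}(x)=\nabla F_{k,0}(x)$. If, in addition, $k\ge1$ and $x$ does not hit $u_k$, then $\nabla F_{n,\theta}(x)=\nabla F_{k,\theta}(x)$ for all $\theta$.*

### C.2 The Lower Bound

**The instance.** Draw the orthonormal frame uniformly at random, and give every client the loss

$$
f(w)=\frac{\beta a^2}{\beta_0}F\!\left(\frac{w-w_0}{a}\right),\qquad a^2=\frac{\beta_0M}{2\beta mn}.
$$

This loss is $\beta$-smooth, has initial gap at most $M$, and satisfies Assumption 3.2. With $x=(w-w_0)/a$,

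$$
\|\nabla f(w)\|^2=\frac{M\beta}{2\beta_0mn}\|\nabla F(x)\|^2 .
$$

Fix $q\in(0,1]$. Each oracle call draws an independent coin $\theta$, equal to $1/q$ with probability $q$ and to $0$ otherwise. It returns $(\beta a/\beta_0)\nabla F_{n,\theta}(x)$. This oracle is unbiased, and by Lemma C.1(1) its variance is at most

$$
\frac{25(1-q)}{q}\cdot\frac{M\beta}{2\beta_0mn}.\tag{9}
$$

From now on we work in the variable $x$. We use two choices of parameters. Each specifies an integer $j\ge0$, sets $m=8\cdot2^{R_j}$, and specifies a nondecreasing counter $k(t)$ with $k(t)=0$ for $t<0$.

**Choice I (schedule).** Let $j$ attain the maximum defining $\Lambda_b$. Take $q=1$, $k(t)=1+\lfloor t/(j+1)\rfloor$ for $t\ge0$, and $n=k(T-1)+1$. The variance is zero. Since $n\le3T/(j+1)$,

$$
mn\le24T/\Lambda_b .\tag{10}
$$

Moreover, $\Lambda_b\ge1$ implies $2^{R_j}\le T$.

**Choice II (noise, for $\sigma>0$).** Take $j=0$, $q=\min\{1,\sqrt{M\beta/(\sigma^2TS)}\}$ and $n=\lceil4qTS\rceil$. Let $k(t)$ count the rounds up to and including $t$ that contain a nonzero coin. Then (9) is at most $(1-q)M\beta/(q^2TS)\le\sigma^2$, and

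$$
mn\le8+32\sqrt{M\beta TS}/\sigma .\tag{11}
$$

Since $\mathbb Ek(T-1)\le qTS$, Markov's inequality gives $\mathbb P(k(T-1)<n)\ge\frac34$.

Under both choices, $n\le4TS$, $m\le8T$, and $k(T-1)<n$ with probability at least $\frac34$. The counter depends only on the coins, and

$$
\text{if round }t\text{ contains a nonzero coin, then }k(t-j-1)<k(t).\tag{12}
$$

**An auxiliary run.** Fix the protocol's seed and a realization of the coins with $k(T-1)<n$. Only the frame remains random. Run the protocol with the same coins, but answer the queries of round $t$ using $F_{k(t),\theta}$ in place of $F_{n,\theta}$. We bound two kinds of failure in this run.

*A point is not blind.* A query $x$ of round $t$ is a function of $u_1,\dots,u_{k(t)}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. If $\|x\|<3D$, then $\mathbb Ex_i^2\le9D^2/(d-n)$. So $x$ fails to be $k(t)$-blind with probability at most

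$$
\frac{9nD^2}{\delta^2(d-n)} .
$$

The same bound applies to the output, with $t=T-1$.

*A query hits too early.* Consider a query of round $t$ whose coin is nonzero, and let $k=k(t)$. By (12), $k\ge1$. The strings its client received in rounds up to $t-j$ depend on answers from rounds up to $t-j-1$. By (12) again, they depend only on $u_1,\dots,u_{k-1}$. The remaining strings contain at most $dR_j$ bits. Hence, given $u_1,\dots,u_{k-1}$, the query lies in a fixed set of at most $2^{dR_j}$ points.

A fixed point $x$ hits $u_k$ only if $\Pi_{k-1}x$ is nonzero and makes an acute angle $\alpha$ with $u_k$ satisfying

$$
\sin\alpha\le\frac2{m-2}\le2^{-R_j-1}.
$$

The vector $u_k$ is conditionally uniform on the unit sphere of a space of dimension $d-k+1$. By Lemma B.1 and a union bound, the query hits $u_k$ with probability at most

$$
2^{dR_j}\,2^{-(R_j+1)(d-k)}\le2^{\,n(R_j+1)-d}.
$$

The probability of any failure is therefore at most

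$$
(TS+1)\left(\frac{9nD^2}{\delta^2(d-n)}+2^{\,n(R_j+1)-d}\right).
$$

Since $n\le4TS$ and $m\le8T$, this is at most $\frac14$ once $d$ exceeds a fixed polynomial in $TS$.

**Back to the true run.** If no failure occurs, Lemma C.1(4) shows that every auxiliary answer equals the true answer at the same point. By induction over rounds, the two runs coincide. Their common output is $k(T-1)$-blind with $k(T-1)<n$, so it satisfies $\|x\|\ge3D$ or $x_n<\delta$. By Lemma C.1(3), $\|\nabla F(x)\|\ge\frac14$.

This happens with probability at least $\frac34\cdot\frac34>\frac12$. Consequently,

$$
\mathbb E\|\nabla f(w_{\rm out})\|^2\ge\frac{M\beta}{64\beta_0mn}.
$$

The expectation includes the frame, so the bound also holds for some fixed frame. By (10), Choice I gives $\Omega(M\beta\Lambda_b/T)$. By (11), Choice II gives $\Omega\big(\min\{M\beta,\sqrt{M\beta\sigma^2/TS}\}\big)$. The larger of these two bounds proves the theorem. ∎

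### C.3 Proof of Lemma C.1

**Part 1.** The $i$-th summand of $\Gamma_n$ is supported in the closed set $\{r_{n,i}\le\frac12+\pi,\ x_i\le\frac{3\pi}2\}$. On this set, every $i'>i$ has $r_{n,i'}\ge(m-x_i)^2>9$. Thus the summands have disjoint supports, and $0\le\Gamma_n\le1$.

Each $r=r_{n,i}$ is nonnegative and $4$-smooth, so $\|\nabla r\|^2\le8r$. In particular, $\|\nabla r\|\le6$ on the support of the $i$-th summand. The product rule gives

$$
\|\nabla\Gamma_n\|\le3+\tfrac12\le4,\qquad \|\nabla^2\Gamma_n\|\le18+2+3+\tfrac12\le24\quad\text{almost everywhere}.
$$

All gradients here are locally Lipschitz, so almost-everywhere Hessian bounds imply smoothness.

Let $g=\Psi_n+\Gamma_n\ge0$. It is $26$-smooth, and

$$
\|\nabla g\|\le(m+1)\sqrt n+4\le D-1 .\tag{13}
$$

Hence $g\le1+3D^2$ on the support of $\zeta$. Also, $\|\nabla\zeta\|\le3/(2D)$ and $\|\nabla^2\zeta\|=\mathcal O(D^{-2})$ almost everywhere. The product rule now bounds the Hessian of $\zeta g$ by a universal constant, and gives $\|\nabla(\zeta\Gamma_n)\|\le5$.

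**Part 2.** Let $v(s)=s^2/2-\psi(s)$, so that

$$
v'(s)=\min\{s,\delta\}-\min\{(s-\delta)_+,1\}+(s-m)_+ .\tag{14}
$$

We have $v\ge0$ on $(-\infty,0]$, $v'\ge-1$ on $[0,m+1]$, and $v'\ge0$ afterwards. So $v\ge-(m+1)$, and

$$
F(x)\ge\tfrac12\|x\|^2-g(x)\ge\sum_iv(x_i)-1\ge-n(m+1)-1\ge-2mn .
$$

Finally, $F(0)\le0$.

**Part 3.** There are three cases.

*Case $\|x\|\ge D$.* Since $g\ge0$ and $\langle\nabla\zeta(x),x\rangle\le0$, (13) gives

$$
\langle\nabla F(x),x\rangle\ge\|x\|^2-(D-1)\|x\|\ge\|x\| .
$$

Thus $\|\nabla F(x)\|\ge1$. In the other two cases $\|x\|<D$, so $\zeta=1$ near $x$.

*Case $\|x\|<D$ and $\rho_n(x)>\frac12$.* Let $z=x-\sum_i(x_i)_+u_i$. Then $\langle x,z\rangle=\|z\|^2$ and $\langle z,u_i\rangle=\min\{x_i,0\}$. Moreover,

$$
\rho_n(x)-\|z\|^2\le2\delta\sum_i(x_i)_+\le2\delta\sqrt nD=\tfrac14,
$$

so $\|z\|>\frac12$. Consider derivatives at $x$ in the direction $z$.

- The derivative of $\Psi_n$ is zero, because $\psi'$ vanishes on $(-\infty,0]$.
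- The derivative of $r_{n,i}$ is $2\|z\|^2-2\sum_{l<i}(m-x_l)_+\min\{x_l,0\}\ge0$. So the derivative of $\chi(r_{n,i})$ is nonpositive.
- The derivative of $\phi(x_i)$ is $\phi'(x_i)\min\{x_i,0\}\le0$.

Hence the derivative of $\Gamma_n$ is nonpositive, and $\langle\nabla F(x),z\rangle\ge\|z\|^2$. This gives $\|\nabla F(x)\|>\frac12$.

*Case $\|x\|<D$ and $\rho_n(x)\le\frac12$.* By hypothesis $x_n<m$. Let $k$ be the first index with $x_k<m$, and differentiate along $u_k$.

- By (14), the part $\frac12\|x\|^2-\Psi_n$ has derivative $v'(x_k)\le2\delta-\min\{|x_k|,1\}$.
- Since $r_{n,k}(x)=\rho_n(x)\le\frac12$, the $k$-th summand of $\Gamma_n$ has derivative $\phi'(x_k)$.
- Every $r_{n,i}$ has derivative at most $2\min\{x_k,\delta\}\le2\delta$. So each other summand of $\Gamma_n$ has derivative at least $-\delta$. By disjointness of the supports, at most one of these is nonzero.

For every $s$, we have $\min\{|s|,1\}+\phi'(s)\ge\frac12$. For $|s|\le1$, this follows from $\phi'(s)\ge\frac12-\frac{s^2}4$. For $|s|\geq1$, it follows from $\phi'\ge-\frac12$. Therefore

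$$
\langle\nabla F(x),u_k\rangle\le3\delta-\tfrac12\le-\tfrac14 .
$$

**Part 4.** If $\|x\|\ge3D$, all the functions equal $\frac12\|\cdot\|^2$ near $x$. Otherwise, blindness gives $\rho_n=\rho_k$ and $\Psi_n=\Psi_k$ near $x$, which proves the first claim. If $x$ also does not hit $u_k$, then every $i>k$ satisfies

$$
r_{n,i}(x)\ge\|\Pi_kx\|^2+(m-x_k)_+^2>4>\tfrac12+\pi .
$$

These summands vanish near $x$, so $\Gamma_n=\Gamma_k$ there. ∎

## D Future Work

Several questions remain. **(1)** Our lower bound concerns one oracle call per participation, as in the DoCoFL algorithm. Adaptive local steps might let a client repair an inaccurate model by itself. **(2)** The lower bound needs a dimension polynomial in $TS$, and it does not address the optimal dependence on $G$, $B$ or $\omega_g$. **(3)** It would be useful to attain $\Lambda_b$ for every schedule with efficient codes. **(4)** We have not run experiments, so the benefit of extrapolation on real training trajectories remains to be measured.
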